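# THE PRICE OF A STABILITY GUARANTEE: LEARNING RANDOMIZED CONTROLLER SWITCHING FROM COSTS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random switching among pre-designed controllers can outperform each of them, and policy gradient can tune the switching probabilities from observed costs. The existing rule for keeping the tuned policy mean-square stable, however, needs the model. We study the price of this guarantee when the learner sees stage costs but not states. We consider linear plants with positive definite stage costs and nondegenerate initial states with bounded fourth moments, and we optimize the undiscounted cost.

In the worst case over plants with $n$ states and $2n$ inputs, every learner that samples controllers independently needs $2^{\Omega(n)}$ rollouts. Every learner, however it switches, pays an expected total cost of $2^{\Omega(n)}$. Both bounds hold with two controllers and a stable starting policy. We give a stability test that matches them in its dependence on a higher moment of the cost.

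We then show that replaying selected switching sequences removes the first barrier. Polynomially many rollouts suffice to certify stability, and to move from a stable policy to an approximately stationary one through stable iterates, without assuming that returns have finite variance. Finally, for libraries of fixed size, we remove the second barrier by returning a stable periodic schedule that is nearly as good as the best randomized policy.

## 1 INTRODUCTION

Switching among existing feedback laws improves performance without redesigning any of them. In the simplest scheme, a supervisor draws a controller independently at each step from a fixed distribution, and so needs no access to the state. Banijamali et al. (2019) and Zaki et al. (2022) studied such mixtures in Markov decision processes.

Anonymous (2027) developed this scheme for linear feedback. That work estimates the policy gradient from sampled costs, assumes that the estimate has bounded variance, and limits each update so as to preserve mean-square stability. The limit is computed from the closed-loop matrices. Obtaining a stability guarantee from data is left open.

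With access to the state, one can identify the modes or fit a Lyapunov function (Kenanian et al. (2019); Vuille et al. (2026)). A main appeal of policy gradient is that costs alone can suffice, as they do for the linear quadratic regulator (Fazel et al. (2018)). Random dynamics complicate this picture, because products of random matrices have heavy tails (Kesten (1973)). The model-free analysis of Gravell et al. (2021) for multiplicative noise assumes a bound on the ratio of realized to expected cost. Han & Yang (2026) analyze the noise of the REINFORCE estimator itself. These results concern particular estimators and do not say what the cost data allow in principle.

Exponential lower bounds are known for controlling an unknown linear system without a stabilizing controller (Chen & Hazan (2021)). Our learner is given a stable policy, and in our hard instances every controller in the library is stabilizing. The difficulty is that mean-square stability can be decided by switching sequences that almost never occur. Rare-event simulation handles such sequences by splitting and Russian roulette (Kahn & Harris (1951); Aldous & Vazirani (1994)), and Vanneste (2010) applied resampling to products of known random matrices. To our knowledge, neither lower bounds nor a certificate with polynomially many rollouts were available when only costs are seen.

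**Contributions.** We work under the nondegeneracy and moment conditions of Section 2. First, we prove exponential lower bounds on the rollouts of independent or fixed-memory Markov sampling, and on the total cost paid by any learner. We also give a stability test with the optimal exponent in both resources. Second, we construct an estimator that replays switching sequences and whose variance is polynomial in the expected cost. It yields a stability certificate and a stability-preserving gradient method with polynomially many rollouts. Third, for a fixed number $M$ of controllers, we learn at polynomial total cost a periodic schedule that nearly matches the globally best mixture. Exponential dependence on $M$ is unavoidable for such a global guarantee.

## 2 PROBLEM STATEMENT AND NOTATION

The plant is $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, and the library is $K_1,\dots,K_M$ with $M\ge2$. Selecting $\sigma(t)=m$ applies $u_t=-K_mx_t$. Thus

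$$x_{t+1}=F_{\sigma(t)}x_t,\qquad c_t=x_t^\top C_{\sigma(t)}x_t,$$

where $F_m=A-BK_m$ and $C_m=Q+K_m^\top RK_m$. Let $\Sigma_0=\mathbb E[x_0x_0^\top]$.

**Assumption 1** (Nondegeneracy and moments). *We have $\Sigma_0\succeq I$ and $C_m\succeq I$. For known constants $\nu,\Lambda\ge1$, all $y\in\mathbb R^n$ and all $m$,*

$$\mathbb E(y^\top x_0)^4\le\nu(y^\top\Sigma_0y)^2,\qquad \|F_m\|^2\le\Lambda,\qquad \|C_m\|\le\Lambda .$$

Assumption 1 is in force throughout. Its first sentence is a normalization when positive lower bounds on $\Sigma_0$ and $Q$ are known. Centered Gaussian vectors and vectors of independent random signs allow $\nu=3$. Section 4 does not use $\Lambda$.

**Performance objective.** A *policy* is a distribution $p$ from which the $\sigma(t)$ are drawn independently. It is *mean-square stable* (MSS) if $\rho(\sum_mp(m)F_m\otimes F_m)<1$. Define

$$J(p)=\sum_{t\ge0}\mathbb E\,c_t,\qquad J_s(p)=\sum_{t\ge0}\mathbb E\,c_t^{1+s}\quad(0<s\le1),\qquad J^\star=\min_pJ(p).$$

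We use the undiscounted cost because it is finite exactly for MSS policies. An MSS policy is *$\varepsilon$-stationary* if

$$\operatorname{gap}(p):=\max_q\Big(-\tfrac{d}{d\eta}J\big(p+\eta(q-p)\big)\big|_{\eta=0}\Big)\le\varepsilon J(p).$$

Unlike a small softmax gradient, this condition also tests controllers of negligible probability.

**Learning from costs.** In a *rollout*, the plant starts from a fresh copy of $x_0$. The learner repeatedly selects $\sigma(t)$ and observes $c_t$, until it chooses to stop. Its *exposure* is the sum of all costs in all rollouts.

A learner has *memory $h$* if each rollout draws its switching sequence from a time-homogeneous Markov chain of order $h$. The chain may depend on all earlier rollouts. Memory zero means independent sampling. It covers REINFORCE, its clipped and importance-weighted variants, and finite differences over policies.

The setting of Anonymous (2027) also permits state observations, although its gradient estimator does not use them. Our lower bounds do not apply to a learner that does. If $x_0$ has a density, such a learner recovers each $F_m$ from $n$ transitions.

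**Switching words.** For a word $w=w_1\cdots w_t$ of controller indices, put $p(w)=\prod_ip(w_i)$, $F_w=F_{w_t}\cdots F_{w_1}$ and $X_w=F_w\Sigma_0F_w^\top$. Define

$$f(wm)=\operatorname{Tr}(C_mX_w),\qquad z(w)=\sum_mp(m)f(wm).$$

Then $J(p)=\sum_{w\neq\emptyset}p(w)f(w)=\sum_wp(w)z(w)\ge1$, and

$$\|F_w\|^2\le\operatorname{Tr}X_w\le\min_mf(wm)\le z(w).\tag{1}$$

A *replay* of $w$ is a rollout that follows $w$ and reports its last cost $c$. It does not require restoring an earlier state. Writing $c$ as a sum of squares and applying Minkowski's inequality gives

$$\mathbb E\,c=f(w),\qquad \mathbb E\,c^2\le\nu f(w)^2.\tag{2}$$

Hence a median of means of $O(\nu\zeta^{-2}\log(2/\delta))$ replays estimates $f(w)$ within a factor $1\pm\zeta$, with probability at least $1-\delta$. The notation $\widetilde O$ hides logarithmic factors, including those in $1/\delta$.

**Lemma 1** (Control of the future by the present). *For all words, $z(wv)\le z(w)z(v)$. A policy is MSS if and only if $J=J(p)<\infty$. In that case $V(w):=\sum_{v\ne\emptyset}p(v)f(wv)$ satisfies*

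$$V(w)\le Jz(w),\qquad \sum_{|v|>t}p(v)f(wv)\le(1-1/J)^tV(w)\quad(t=0,1,\dots).\tag{3}$$

All proofs are in the appendices.

## 3 CERTIFYING STABILITY FROM OBSERVED COSTS

### 3.1 Lower Bounds

We first ask how many rollouts a stability guarantee takes, and how large the costs must become along the way.

**Theorem 1** (Exponential price of stability). *Fix $h\ge0$ and $\kappa\ge1$. Let $x_0$ be standard Gaussian or a vector of independent random signs. For every large $d$ there are a library of two controllers and two plants, with $n=O(d)$ states and $2n$ inputs, that have the following properties.*

- *The plants differ in one column of $B$. On both, $c_t=\|x_t\|^2$, $\Lambda=3$, each $F_m$ is nilpotent, and $J((3/4,1/4))=O(d^4)$.*
- *On the first plant, the uniform policy has $J=O(d^3)$ and $J_s\le d^{O(1)}2^{sd}$ for all $s\in(0,1]$. On the second plant, it is not MSS.*

*Consider either of two tasks: to decide whether the uniform policy is MSS, or to return an MSS policy that is $1$-stationary or has cost at most $\kappa J^\star$. Suppose a learner solves the task with probability at least $3/4$ on each plant. Then, on the first plant:*

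*(a) If the learner has memory $h$, it uses $\Omega(2^d)$ rollouts in expectation.*

*(b) Whatever its switching rule, it observes a stage cost of at least $2^d$ with probability at least $1/2$ in the sign case. In the Gaussian case, its expected exposure is $\Omega(2^{d/3})$.*

*The implied constants depend only on $h$ and $\kappa$.*

Part (a) concerns the data, so no choice of estimator or learning rate avoids it. Part (b) holds even though every policy is MSS on the first plant. To trust a good policy, the learner must produce the very excursion that would reveal its instability on the second plant.

### 3.2 A Matching Certificate

Samples from an arbitrary distribution cannot certify an upper bound on its mean (Bahadur & Savage (1956)). Linear dynamics restrict what can be hidden. An unstable policy must either retain energy for a long time or cross a level $H$ with probability of order $1/H$.

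Fix an integer $H\ge1$. Run $p$ up to time $H$, stopping early if $c_t\ge H/2$, and set

$$Y=\begin{cases}\Lambda H&\text{if some }c_t\ge H/2,\\ c_H&\text{otherwise.}\end{cases}$$

Accept $p$ if the average of $N=\lceil96\nu\Lambda H\log(1/\delta)\rceil$ independent copies of $Y$ is below $1/(16\nu)$.

**Theorem 2** (On-policy certificate). *For every $H$, a policy that is not MSS is accepted with probability at most $\delta$. An MSS policy is accepted with probability at least $1-\delta$ if, for some $s\in(0,1]$,*

$$H\ge\max\big\{(256\nu\Lambda J_s)^{1/s},\ J\log(64\nu J)\big\}.$$

*The expected exposure is at most $NJ$.*

Soundness needs no moment assumption on the policy. For fixed $s$, the smallest admissible $H$ gives rollouts and exposure of order $J_s^{1/s}$, up to factors polynomial in $J,\nu,\Lambda$. By Theorem 1, the exponent $1/s$ cannot be lowered, even if further factors polynomial in $n$ and $J$ are allowed. This applies to the rollouts of every fixed-memory learner and to the exposure of every learner.

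## 4 POLICY LEARNING FROM REPLAYED TRAJECTORIES

Theorem 1(a) does not cover a learner that returns to a word on which it has seen the cost grow. We now show that this ability removes all dependence on $J_s$ from the number of rollouts.

### 4.1 The Replay Estimator

For a vector-valued function $\psi$ on words, we estimate

$$S_\psi=\sum_{w\ne\emptyset}p(w)f(w)\psi(w).$$

The choice $\psi=1$ gives $J$. For $p=\operatorname{softmax}(\theta)$, the score $\phi(w)=\sum_i(e_{w_i}-p)$ gives $S_\phi=\nabla_\theta J$; termwise differentiation is justified by (3). Multiplying $\psi$ by $\gamma^{|w|-1}$ gives the discounted versions.

**Algorithm 1** `ReplayTree`$(p,\tau)$

Activate the empty word with weight $a=1$, and set $\widehat S_\psi=0$. Process each active word $w$, with weight $a$, in order of length:

1. Obtain a pilot estimate $\hat z$ of $z(w)$ from $k_0$ replays of each $wm$. Put $y=a\hat z/\tau$.
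2. For each $m$, average $\lceil y\rceil$ fresh replays of $wm$ to get $\bar c_m$, taken as zero if $y=0$. Add $a\sum_mp(m)\bar c_m\psi(wm)$ to $\widehat S_\psi$.
3. Put $\pi=\min\{1,y\}$, except that $\pi=1$ for the empty word. With probability $\pi$, activate all children $wm$, with weights $ap(m)/\pi$.

Expanding all children and pruning against a threshold resembles the particle filter of Fearnhead & Clifford (2003). Variance bounds from Lyapunov-type inequalities are also familiar in rare-event simulation (Blanchet & Glynn (2008)). Here Lemma 1 shows that the observable cost is itself an adequate importance function, so no model is needed to design one.

We call the pilot *adequate* if, whenever $z=z(w)>0$,

$$\mathbb E\,\hat z\le2z,\qquad \mathbb E[1/\hat z]\le2/z.\tag{4}$$

**Theorem 3** (Unbiased estimation with polynomial variance). *Let $p$ be MSS with cost $J$, let the pilot be adequate, and suppose $\|\psi(w)\|\le|w|^j$ with $j\in\{0,1\}$. Then Algorithm 1 uses at most $6k_0M^2(1+J/\tau)$ rollouts in expectation, and*

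$$\mathbb E\,\widehat S_\psi=S_\psi,\qquad \mathbb E\|\widehat S_\psi-S_\psi\|^2\le2\tau J(\nu+J^2)(5J^2)^j.\tag{5}$$

*For centered Gaussian $x_0$, averaging $k_0=4$ replays gives an adequate pilot.*

Ordinary returns admit no such bound. For scalar modes with $F_1^2=3/2$ and $F_2=0$, the uniform policy has $\mathbb E c_t\propto(3/4)^t$ but $\mathbb E c_t^2\propto(9/8)^t$. It is MSS, yet its return has infinite variance.

### 4.2 Certification and Stability-Preserving Updates

The next two theorems need only Assumption 1. They use Algorithm 1 with a work budget and a median-of-means pilot (B.2). The budget also bounds the length of each rollout, so the total simulation time is polynomial.

**Theorem 4** (Certificate from polynomially many rollouts). *Given any policy $p$ and any $\bar J\ge1$, there is a test that uses $\widetilde O(\nu M^2(\nu+\bar J^2))$ rollouts and has the following guarantee. With probability at least $1-\delta$, it accepts if $J(p)\le\bar J$ and rejects if $J(p)>2\bar J$. The latter case includes every policy that is not MSS.*

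For learning, let $p_0$ have full support and $J(p_0)\le\bar J$. Given $\varepsilon\in(0,1]$, put

$$L=e\bar J,\qquad \lambda=\min\Big\{\frac\varepsilon M,\ \frac1{\sum_m\log(1/p_0(m))}\Big\},\qquad \Phi(\theta)=\log J(p_\theta)-\lambda\sum_m\log p_\theta(m).$$

Here $p_\theta=\operatorname{softmax}(\theta)$. The logarithmic barrier follows Agarwal et al. (2021).

**Algorithm 2** `Replay-PG`

Start from $\theta_0=\log p_0$. For at most $1+\lceil800L^2\lambda^{-2}\log L\rceil$ iterations:

1. Use Algorithm 1 to estimate $\nabla\Phi(\theta_k)$ by $\hat g$, with target error $\lambda/4$ (B.4).
2. If $\|\hat g\|\le3\lambda/4$, return $p_{\theta_k}$.
3. Set $\theta_{k+1}=\theta_k-\dfrac{\lambda}{200L^2}\dfrac{\hat g}{\|\hat g\|}$.

**Theorem 5** (Model-free learning through stable policies). *Suppose $p_0$ has full support and $J(p_0)\le\bar J$. Algorithm 2 uses*

$$\widetilde O\big(\nu(\nu+\bar J)M^2\bar J^5\lambda^{-4}\big)$$

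*rollouts. With probability at least $1-\delta$, every iterate is MSS with cost at most $e\bar J$, and the algorithm returns an $\varepsilon$-stationary policy.*

On the plants of Theorem 1, `Replay-PG` uses $d^{O(1)}$ rollouts for a task on which independent sampling needs $\Omega(2^d)$. The stability guarantee concerns the policies it produces. The replayed words can still cause large excursions, and by Theorem 1(b) they sometimes must.

## 5 SAFE LEARNING OF PERIODIC SCHEDULES

A randomized policy gives positive probability to every word over its support, so its certificate must account for rare words. A fixed schedule is also state-independent, but its certificate concerns only one word.

**Theorem 6** (Matching the best policy with polynomial exposure). *Suppose a bound $\bar J\ge J^\star$ is known, and let $\varepsilon\in(0,1]$. There is a learner with the following guarantees, which hold with probability at least $1-\delta$. It returns a word whose periodic repetition is exponentially stable and has expected cost at most $(1+\varepsilon)J^\star$. Its number of rollouts and its exposure are at most*

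$$(C\bar J/\varepsilon)^M\operatorname{poly}(\bar J,\nu,\Lambda,1/\varepsilon,1/\delta),$$

*where $C$ is an absolute constant.*

For two controllers, Theorems 1 and 6 locate the source of the exponential price. The performance of the best mixture can be reached with polynomial exposure. It cannot in general be reached that way if the output must itself be a mixture.

The dependence on $M$ cannot be made polynomial. Banijamali et al. (2019) prove NP-hardness for mixtures in known Markov decision processes. The following bound is information-theoretic.

**Proposition 1** (Global optimality needs exponentially many rollouts). *Fix $\kappa\ge1$. For every large even $M$ there is a family of plants on which every policy is MSS, and on which $n,\nu,\Lambda$ and $\max_pJ(p)$ are polynomial in $M$. Suppose a learner uses at most $N$ rollouts and, on each plant, returns with probability at least $1/2$ a policy or schedule of cost at most $\kappa J^\star$. Then $N\ge\frac12\binom M{M/2}-2$.*

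In particular, stationarity in Theorem 5 cannot be replaced by global near-optimality.

## 6 CONCLUSION AND FUTURE WORK

For a learner that sees only costs, guaranteeing mean-square stability of a randomized switching policy has two separate prices. The exponential number of rollouts comes from the way controllers are sampled, and replay removes it. The exponential exposure comes from requiring an independently randomized output, and for libraries of fixed size a periodic output removes it.

Our hard plants have many inputs, and we do not know whether the same lower bounds hold with one input. We have not optimized the polynomial in Theorem 5 or treated process noise.

## REFERENCES

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. *Journal of Machine Learning Research*, 22(98), 2021.

D. Aldous and U. Vazirani. "Go with the Winners" Algorithms. In *FOCS*, 1994.

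Anonymous. Learning to Switch with Guarantees: Gradient-Based Optimization of State-Independent Controller Switching. Under review at *ICLR*, 2027.

R. R. Bahadur and L. J. Savage. The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. *Annals of Mathematical Statistics*, 27, 1956.

E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis. Optimizing over a Restricted Policy Class in MDPs. In *AISTATS*, 2019.

J. Blanchet and P. Glynn. Efficient Rare-Event Simulation for the Maximum of Heavy-Tailed Random Walks. *Annals of Applied Probability*, 18, 2008.

X. Chen and E. Hazan. Black-Box Control for Linear Dynamical Systems. In *COLT*, 2021.

M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi. Global Convergence of Policy Gradient Methods for the Linear Quadratic Regulator. In *ICML*, 2018.

P. Fearnhead and P. Clifford. On-Line Inference for Hidden Markov Models via Particle Filters. *Journal of the Royal Statistical Society B*, 65, 2003.

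B. Gravell, P. Mohajerin Esfahani, and T. Summers. Learning Optimal Controllers for Linear Systems with Multiplicative Noise via Policy Gradient. *IEEE Transactions on Automatic Control*, 66, 2021.

H. Han and H. Yang. Non-Uniform Noise-to-Signal Ratio in the REINFORCE Policy-Gradient Estimator. arXiv:2602.01460, 2026.

H. Kahn and T. E. Harris. Estimation of Particle Transmission by Random Sampling. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

J. Kenanian, A. Balkan, R. M. Jungers, and P. Tabuada. Data Driven Stability Analysis of Black-Box Switched Linear Systems. *Automatica*, 109, 2019.

H. Kesten. Random Difference Equations and Renewal Theory for Products of Random Matrices. *Acta Mathematica*, 131, 1973.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

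J. Vanneste. Estimating Generalized Lyapunov Exponents for Products of Random Matrices. *Physical Review E*, 81, 2010.

A. Vuille, G. O. Berger, and R. M. Jungers. Direct vs. Indirect Data-Driven Control: Case-Study of Switching Systems Stability. arXiv:2608.20207, 2026.

M. Zaki, A. Mohan, A. Gopalan, and S. Mannor. Actor-Critic based Improper Reinforcement Learning. In *ICML*, 2022.

## A PROOFS FOR CERTIFYING STABILITY FROM OBSERVED COSTS

### A.1 Proof of Lemma 1

Let $\bar C=\sum_mp(m)C_m$. Since $\Sigma_0\succeq I$, we have $\operatorname{Tr}(F_v^\top\bar CF_v)\le z(v)$. Together with (1), this gives

$$z(wv)=\operatorname{Tr}(F_v^\top\bar CF_vX_w)\le z(v)\operatorname{Tr}X_w\le z(v)z(w).$$

An MSS policy has geometrically decaying second moments, so $J<\infty$. Conversely, if $J<\infty$, then (1) gives $\sum_{|w|=t}p(w)F_w\otimes F_w\to0$. This matrix is the $t$-th power of $\sum_mp(m)F_m\otimes F_m$, so $p$ is MSS.

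Next, $V(w)=\sum_vp(v)z(wv)\le Jz(w)$. The tail in (3) equals $V_t=\sum_{|v|=t}p(v)V(wv)$, and

$$V_t-V_{t+1}=\sum_{|v|=t}p(v)z(wv)\ge V_t/J.\qquad\square$$

We use the following consequence repeatedly. Under the probability law $\mu(w)=p(w)f(w)/J$ on nonempty words, the length $|w|$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with mean $J$. In particular, $\mathbb E c_t\le Je^{-t/J}$.

### A.2 Proof of Theorem 1

**Realization.** Any pair $F_1,F_2$ arises from

$$A=0,\qquad B=-[F_1\ \ F_2],\qquad K_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad K_2=\begin{bmatrix}0\\I\end{bmatrix},\qquad Q=\tfrac12I,\qquad R=\tfrac12I.$$

Then $C_1=C_2=I$. We take each $F_m$ to be the direct sum of two blocks.

**The lock block.** This block adapts the combination lock of reinforcement learning (see Kakade (2003)). It must stay hidden even though all its coordinates are excited and penalized.

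Let $\ell=2^{h+1}$. Take a binary de Bruijn cycle of length $\ell$, in which every word of length $h+1$ occurs exactly once. For $h=0$ this is the alternating sequence. Label basis vectors $v_{d+\ell-1},\dots,v_1,v_0$ periodically by this cycle, in the order listed. Let $g^2=2(1+1/d)$.

In the first plant, $F_mv_i=gv_{i-1}$ if $i\ge1$ and $v_i$ has label $m$. Otherwise $F_mv_i=0$.

The second plant redirects the single edge $v_d\to v_{d-1}$ to $v_d\to v_{d+\ell-1}$. The two targets have the same label. Now $v_d,\dots,v_{d+\ell-1}$ form a cycle, with $\ell/2$ edges of each label.

**The balancing block.** This block is the same in both plants. Let $D=\lceil100\kappa\rceil d$, and let $E_D$ be the nilpotent shift of size $D$. The two modes act as

$$E_D\otimes\begin{bmatrix}1&0\\1&1\end{bmatrix}\qquad\text{and}\qquad E_D\otimes\begin{bmatrix}1&0\\-1&1\end{bmatrix}.$$

Thus $n=d+\ell+2D$ and $\|F_m\|^2\le3$. Each $F_m$ is nilpotent, because the cycle contains both labels.

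**The second plant.** Write $b=p(1)-p(2)$. One turn of the cycle multiplies its expected energy by

$$\big((1+1/d)\sqrt{1-b^2}\big)^{\ell}.$$

If $b^2\le1/d$, this is at least one, so $p$ is not MSS. If $b=1/2$ and $d$ is large, the cycle contributes $O(1)$ to $J$.

**The first plant.** Consider a word of length $t<D$ whose two letter counts differ by $k$. Its product in the balancing block has squared Frobenius norm $(D-t)(2+k^2)$. Since $\mathbb Ek^2=t+t(t-1)b^2$,

$$J=Z(b)+\alpha+\beta b^2,$$

where $Z$ is the contribution of the lock and, for large $d$,

$$\alpha=\sum_{t<D}(D-t)(2+t)\le D^3,\qquad \beta=2\binom{D+1}4\ge\frac{D^4}{20}.$$

The function $Z$ is a sum of $O(d^2)$ terms $g^{2t}p(u)$, where $u$ is a segment of length $t<d+\ell$ of the label sequence. Each full period has probability at most $2^{-\ell}$, so $p(u)\le2^{\ell-t}$. Deleting one factor spoils at most one period, so $|\partial_bp(u)|\le t2^{2\ell-t}$. Also $g^{2t}\le e^22^t$. Hence $Z=O(d^2)$ and $Z'=O(d^3)$, uniformly in $b$.

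These estimates give the stated bounds on $J$. The same estimates apply to the path that remains in the second plant.

To bound $J_s$ under the uniform policy, note that all products of length $D$ vanish. The balancing block of any product has squared norm at most $2+D^2$. The lock block at time $t$ vanishes for $t\ge d+\ell$. Before that, it is nonzero with probability at most $\ell2^{-t}$ and has squared norm at most $e^22^t$. Since $\mathbb E\|x_0\|^4\le3n^2$, we get $J_s\le d^{O(1)}2^{sd}$.

**Both tasks distinguish the plants.** Suppose $b^2>1/d$ on the first plant. For large $d$,

$$\beta b^2\ge5\kappa D^3,\qquad \alpha+Z\le2D^3,\qquad J^\star\le2D^3.$$

Therefore $J>\kappa J^\star$ and $J\le1.4\beta b^2$. Moreover, $|bZ'|/(\beta b^2)=O(d^{-1/2})$. Moving toward the uniform policy shows that

$$\operatorname{gap}(p)\ge2\beta b^2+bZ'\ge1.9\beta b^2>J.$$

A correct output thus has $b^2\le1/d$ on the first plant and $b^2>1/d$ on the second. The decision task also has different answers on the two plants.

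**Coupling.** Run the learner on both plants with the same initial states and the same internal randomness. Call a rollout *revealing* if its first $d+1$ controllers spell the labels read around the cycle from one of $v_d,\dots,v_{d+\ell-1}$.

No two edges of the lock have the same target, so its initial coordinates contribute separately to $\|x_t\|^2$. Those with $i<d$ evolve identically in the two plants. Those with $i\ge d$ contribute equally up to time $d$. After time $d$, they contribute zero in both plants unless the rollout is revealing.

The two runs therefore agree unless a revealing rollout occurs. Both are correct with probability at least $1/2$, and in that event their outputs differ. Hence a revealing rollout occurs on the first plant with probability at least $1/2$.

**Part (a).** In one period, each context of length $h$ is followed once by each letter. Under any chain of order $h$, the transition probabilities in a period therefore multiply to at most $(1/4)^{2^h}=2^{-\ell}$. Given the past, a rollout is revealing with probability at most $\ell2^{h+\ell-d}$. If $N$ is the number of rollouts, a union bound gives $1/2\le\ell2^{h+\ell-d}\,\mathbb EN$.

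**Part (b).** In a revealing rollout,

$$c_d\ge2^d\min_{d\le i<d+\ell}(v_i^\top x_0)^2.$$

This proves the sign case.

In the Gaussian case, let $\mathcal E$ be the expected exposure. Every rollout pays $c_0$, so $\mathcal E\ge n\,\mathbb EN\ge\mathbb EN$. For $r>0$, the probability that the minimum above is below $r^2$ in some rollout is at most $\ell r\mathcal E$. The probability that some cost reaches $2^dr^2$ is at most $\mathcal E/(2^dr^2)$. Taking $r=2^{-d/3}$ gives $1/2\le(\ell+1)2^{-d/3}\mathcal E$. $\square$

### A.3 Proof of Theorem 2

**Soundness.** We show that $\mathbb EY\ge1/(8\nu)$ if $p$ is not MSS. Draw the whole switching sequence in advance, and let $w(t)$ be its prefix of length $t$. Given the sequence, (1), (2) and the Paley–Zygmund inequality show that, for each $t$,

$$\mathbb P\big(c_t\ge\tfrac12\operatorname{Tr}X_{w(t)}\big)\ge\frac1{4\nu}.\tag{6}$$

If $\operatorname{Tr}\Sigma_0\ge H$, the claim follows from (6) at $t=0$. Otherwise define

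$$T=\min\big\{H,\ \inf\{t:\operatorname{Tr}X_{w(t)}\ge H\}\big\}.$$

This is a stopping time of the switching sequence alone. It satisfies $1\le T\le H$ and $\operatorname{Tr}X_{w(T)}\le\Lambda H$.

Suppose $r:=\mathbb E\|F_{w(T)}\|^2<1$. Restarting the rule $T$ cuts the sequence into independent, identically distributed blocks of length at most $H$. Submultiplicativity gives

$$\sum_t\mathbb E\|F_{w(t)}\|^2\le H\Lambda^H\sum_{k\ge0}r^k<\infty,$$

so $p$ would be MSS. Hence $\mathbb E\operatorname{Tr}X_{w(T)}\ge r\ge1$.

Now consider the event in (6) at $t=T$. If $\operatorname{Tr}X_{w(T)}\ge H$, then $Y=\Lambda H\ge\operatorname{Tr}X_{w(T)}$. Otherwise $T=H$, and $Y\ge\min\{\Lambda H,c_H\}\ge\frac12\operatorname{Tr}X_{w(T)}$. Therefore

$$\mathbb EY\ge\frac{\mathbb E\operatorname{Tr}X_{w(T)}}{8\nu}\ge\frac1{8\nu}.$$

**Completeness.** For an MSS policy and $H$ as stated, Markov's inequality and Lemma 1 give

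$$\mathbb EY\le\Lambda H\,J_s(2/H)^{1+s}+\mathbb Ec_H\le4\Lambda J_sH^{-s}+Je^{-H/J}\le\frac1{32\nu}.$$

Since $0\le Y\le\Lambda H$, the multiplicative Chernoff bounds make each error probability at most $\exp(-N/(96\nu\Lambda H))\le\delta$. Each rollout has expected total cost at most $J$. $\square$

## B PROOFS FOR POLICY LEARNING FROM REPLAYED TRAJECTORIES

### B.1 Proof of Theorem 3

If $z(w)=0$, then $X_w=0$, and neither $w$ nor its descendants contribute. We omit such words from the variance calculation. Write $a(w)$ for the weight of $w$, with $a(w)=0$ if it is never activated. Induction on the length gives $\mathbb Ea(w)\le p(w)$.

**Work.** By (4), $\sum_w\mathbb E\,y(w)\le2J/\tau$. The expected number of active words is therefore at most $1+M+2MJ/\tau$. Define the work as

$$W=\sum_{w\text{ active}}\big(1+\lceil y(w)\rceil\big).$$

Then $\mathbb EW\le6M(1+J/\tau)$. The algorithm terminates almost surely and uses at most $k_0MW$ rollouts.

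**A martingale.** Define

$$u(w)=\sum_mp(m)f(wm)\psi(wm),\qquad U(w)=\sum_{|v|\ge2}p(v)f(wv)\psi(wv).$$

Then $U(w)=\sum_mp(m)\big(u(wm)+U(wm)\big)$. Let $\mathcal S_t$ be the amount accumulated from active words of length below $t$, plus

$$\sum_{|w|=t}a(w)\big(u(w)+U(w)\big).$$

Thus $\mathcal S_0=S_\psi$. Processing a word $w$ changes this quantity by

$$a\sum_mp(m)\big(\bar c_m-f(wm)\big)\psi(wm)+a\Big(\frac{\chi}{\pi}-1\Big)U(w),$$

where $\chi$ indicates that its children are activated. Given the past and the pilot, the two terms are independent and centered. Different words use independent randomness. Hence $\mathcal S_t$ is a martingale.

**Variance.** Both $1/\lceil y\rceil$ and $1/\pi-1$ are at most $1/y$, and (4) gives $\mathbb E[1/y]\le2\tau/(az(w))$. By (2), the conditional second moment of the change is at most

$$2\tau a\,z(w)\Big(\nu\max_m\|\psi(wm)\|^2+\frac{\|U(w)\|^2}{z(w)^2}\Big).\tag{7}$$

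The second term in the parentheses can be dropped for the empty word, where $\pi=1$.

Lemma 1 gives $\|U(w)\|\le Jz(w)(|w|+J)^j$. Summing (7), we obtain

$$\sup_t\mathbb E\|\mathcal S_t-S_\psi\|^2\le2\tau(\nu+J^2)\sum_wp(w)z(w)(|w|+J)^{2j}.$$

For $j=0$, the sum equals $J$. For $j=1$, it is at most $5J^3$, since a geometric variable with mean $J$ has second moment at most $2J^2$.

The martingale is bounded in $L^2$ and eventually equals $\widehat S_\psi$. It therefore converges to $\widehat S_\psi$ in $L^2$, which proves (5).

**The Gaussian pilot.** Diagonalizing the quadratic forms shows that $\hat z/z$ is a convex combination of variables with law $\chi_4^2/4$. Thus $\mathbb E\hat z=z$. By convexity, $\mathbb E[z/\hat z]\le\mathbb E[4/\chi_4^2]=2$. $\square$

### B.2 Budgeted Calls

A *budgeted call at level $L$* reports failure as soon as its work would exceed

$$W_{\max}=72M(1+L/\tau).$$

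Its pilot estimates each $f(wm)$ by a median of means with $k_0=O(\nu\log(MW_{\max}))$. Except with probability $1/12$, all its pilot values are within a factor two of the truth.

For the analysis, define an *ideal call* on the same randomness. It has no budget, and it clips $\hat z$ to $[z/2,2z]$. This pilot satisfies (4). Two facts follow.

1. Except with probability $1/12$, the two calls agree until the budget is reached.
2. If $J(p)\le L$, the ideal call exceeds the budget with probability at most $1/12$.

A budgeted call always uses $\widetilde O(\nu M^2(1+L/\tau))$ rollouts.

### B.3 Proof of Theorem 4

Make a budgeted call at level $\bar J$ with $\psi=1$ and

$$\tau=\frac{\bar J}{768(\nu+\bar J^2)}.$$

Accept if it finishes with output at most $3\bar J/2$.

Suppose $J\le\bar J$. By (5) and Chebyshev's inequality, the ideal output exceeds $3\bar J/2$ with probability at most $8\tau(\nu+\bar J^2)/\bar J\le1/12$. By B.2, the call accepts with probability at least $3/4$.

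Now suppose $2\bar J<J\le\infty$. Let $T$ be the least integer such that

$$S:=\sum_{|w|\le T}p(w)z(w)>2\bar J.$$

Apply the martingale of B.1 to $\psi(w)=\mathbf 1\{|w|\le T+1\}$. All sums are finite, so stability is not needed. For $|w|\ge1$, submultiplicativity and the minimality of $T$ give

$$U(w)\le z(w)\sum_{|v|\le T-1}p(v)z(v)\le2\bar Jz(w).$$

The empty word is never pruned. Hence, by (7), the ideal truncated estimate has mean $S$ and variance at most $2\tau(\nu+4\bar J^2)S$. It is at most $3\bar J/2<3S/4$ with probability at most

$$\frac{32\tau(\nu+4\bar J^2)}S\le\frac1{12}.$$

The full estimate is at least the truncated one. By B.2, the call accepts with probability at most $1/6$.

A majority vote over $O(\log(2/\delta))$ calls completes the proof. $\square$

### B.4 Proof of Theorem 5

**One update.** Suppose $J(p_\theta)\le L$ and $\|\Delta\|\le1/(4L)$. Jensen's inequality gives

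$$p_{\theta+\Delta}(m)\le p_\theta(m)\exp\big(\Delta_m-\langle p_\theta,\Delta\rangle\big).$$

With $\mu$ as in A.1 and $\xi(w)=\langle\phi(w),\Delta\rangle$, it follows that

$$J(p_{\theta+\Delta})\le J(p_\theta)\,\mathbb E_\mu e^{\xi}.$$

We have $|\xi|\le\sqrt2\|\Delta\||w|\le|w|/(2L)$. Under $\mu$, the length $|w|$ is stochastically dominated by $L(1+E)$, where $E$ is a standard exponential variable. Hence

$$\mathbb E_\mu\big[|w|^2e^{|w|/(2L)}\big]\le L^2e^{1/2}\int_0^\infty(1+x)^2e^{-x/2}\,dx\le43L^2.$$

Using $e^\xi\le1+\xi+\frac12\xi^2e^{|\xi|}$, we obtain

$$\mathbb E_\mu e^\xi\le1+\langle\nabla_\theta\log J,\Delta\rangle+43L^2\|\Delta\|^2.$$

In particular, $p_{\theta+\Delta}$ has finite cost and is MSS. The Hessian of the barrier has norm at most $\lambda M\le1$, so

$$\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle+50L^2\|\Delta\|^2.\tag{8}$$

**Gradient estimation.** Suppose $J\le L$. Make a budgeted call at level $L$ with

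$$\tau=\frac{c\lambda^2}{L^2(\nu+L)},$$

where $c$ is a small absolute constant. Record $\widehat J=\widehat S_1$ and $\widehat G=\widehat S_\phi$. Since $\|\phi(w)\|\le\sqrt2|w|$, equation (5) gives, for the ideal call,

$$\frac{\mathbb E|\widehat J-J|^2}{J^2}\le2\tau(\nu+L),\qquad \frac{\mathbb E\|\widehat G-\nabla_\theta J\|^2}{J^2}\le20\tau L^2(\nu+L).$$

By Chebyshev's inequality and B.2, with probability at least $3/4$ the budgeted call finishes with

$$|\widehat J-J|\le\frac{\lambda J}{100L},\qquad \|\widehat G-\nabla_\theta J\|\le\frac{\lambda J}{100}.$$

Since $\|\nabla_\theta J\|\le\sqrt2LJ$, the ratio $\widehat G/\widehat J$ is then within $\lambda/12$ of $\nabla_\theta\log J$.

We raise the confidence as in Nemirovsky & Yudin (1983). Let $I_{\max}$ be the iteration limit, and make $O(\log(I_{\max}/\delta))$ calls. Select a ratio that is within $\lambda/6$ of the ratios from more than half of the calls. With probability at least $1-\delta/I_{\max}$, more than half of the calls are accurate. Such a ratio then exists, and its error is at most $\lambda/4$. Adding the known gradient of the barrier gives $\hat g$.

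**Descent.** We have $\Phi(\theta_0)\le\log L$ and $\Phi\ge\log J\ge0$. Suppose $\Phi(\theta_k)\le\log L$ and the estimate is accurate. If the algorithm does not stop, then (8) with step length $\eta=\lambda/(200L^2)$ gives

$$\Phi(\theta_{k+1})-\Phi(\theta_k)\le-\frac{\eta\lambda}2+50L^2\eta^2=-\frac{\lambda^2}{800L^2}.$$

By induction and a union bound, with probability at least $1-\delta$ all estimates are accurate. All iterates then have $J\le L$, and the algorithm stops within its limit.

**Stationarity.** At termination, $\|\nabla\Phi\|\le\lambda$. Let $D_m$ be the derivative of $J$ at $p$ in the direction $e_m-p$. The chain rule gives

$$-\lambda\le\frac{\partial\Phi}{\partial\theta_m}=\frac{p(m)D_m}{J}-\lambda\big(1-Mp(m)\big).$$

Hence $D_m\ge-\lambda MJ\ge-\varepsilon J$ for all $m$, which means that $\operatorname{gap}(p)\le\varepsilon J$.

Each iteration uses $\widetilde O(\nu M^2L^3(\nu+L)\lambda^{-2})$ rollouts. Multiplying by $I_{\max}$ gives the stated bound. $\square$

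## C PROOFS FOR SAFE LEARNING OF PERIODIC SCHEDULES

### C.1 Proof of Theorem 6

Put $\zeta=\varepsilon/20$. An optimal policy $p^\star$ exists because $J$ is lower semicontinuous.

**A finite set of policies.** Let $n_0=\lceil M\bar J/\zeta\rceil$. Consider all policies $k/\|k\|_1$ with $k\in\mathbb Z_{\ge0}^M$ and $0<\|k\|_1\le n_0$. There are at most $\binom{n_0+M}M\le(C\bar J/\varepsilon)^M$ of them.

The choice $k=\lfloor n_0p^\star\rfloor$ gives a policy $q$ with $q\le p^\star/(1-\zeta/\bar J)$ entrywise. Let $\Gamma$ be geometric with mean $\bar J$. By A.1,

$$J(q)\le J^\star\,\mathbb E(1-\zeta/\bar J)^{-\Gamma}=\frac{J^\star}{1-\zeta}\le2\bar J.$$

**Good words are common.** Let $T=\lceil2\bar J\log(8\bar J/\zeta^2)\rceil$. For a word $wm$ with $|w|=T$, define

$$S=\sum_{t=1}^Tf(w_1\cdots w_t),\qquad r=f(wm).$$

If the word is drawn from $q$, then $\mathbb ES\le J(q)$ and $\mathbb Er\le\zeta^2/4$. By Markov's inequality, the event

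$$S\le(1+\zeta)J(q)\quad\text{and}\quad r\le\zeta\tag{9}$$

has probability at least $\zeta/(1+\zeta)-\zeta/4\ge\zeta/4$.

**The learner.** Draw $\lceil4\zeta^{-1}\log(3/\delta)\rceil$ words of length $T+1$ from each policy in the finite set. Except with probability $\delta/3$, one of them satisfies (9).

For each word, estimate $f$ on its prefixes in increasing order of length. Use enough replays that, except with probability $\delta/3$, all estimates are within a factor $1\pm\zeta$. Discard a word as soon as an estimate exceeds $5\bar J$. Among the remaining words with $\hat r\le2\zeta$, return the $w$ with the smallest $\widehat S$.

A word satisfying (9) passes both tests. The returned word therefore has

$$r\le3\zeta,\qquad S\le\frac{(1+\zeta)^2}{(1-\zeta)^2}J^\star.$$

**Stability and cost.** By (1), $\|F_w\|^2\le\operatorname{Tr}X_w\le r<1$. Repeating $w$ is thus exponentially stable.

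Let $x^\top Px$ be the cost of one period started at $x$. Then $\|P\|\le\operatorname{Tr}(P\Sigma_0)=S$. After $i\ge1$ periods, the expected squared norm of the state is at most $r^i$. The total expected cost is therefore at most $S/(1-r)\le(1+\varepsilon)J^\star$.

**Exposure.** We have $f(m)\le\Lambda\operatorname{Tr}\Sigma_0\le\Lambda\bar J$, and $f(vm)\le\Lambda^2f(v)$ for nonempty $v$. As long as all earlier estimates are accurate, every stage of every replay thus has mean cost at most $6\Lambda^2\bar J$. Apply Markov's inequality, with failure probability $\delta/3$, to the cost incurred up to the first inaccurate estimate. Together with the number of replays, this gives the stated bounds. $\square$

### C.2 Proof of Proposition 1

**A hidden set.** Let $\mathcal A\subset\{1,\dots,M\}$ have size $M/2$. Split a word of length $T=M^3$ into $M$ equal blocks. Say that $\mathcal A$ *accepts* the word if all its letters lie in $\mathcal A$ and each $m\in\mathcal A$ occurs in block $m$.

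A word is accepted by at most one set. Under the uniform policy on $\mathcal A$, rejection has probability at most $Me^{-2M}$. Acceptance is decided by a layered automaton with three states per layer, which record failure, waiting for the current letter, or not waiting.

**The plant.** Use one basis vector for each triple $(t,i,j)$, where $0\le t\le T$ is a layer, $i$ is an automaton state and $j\in\{0,1\}$. Add vectors *in* and *out*, so that $n=6(T+1)+2$. Put $G=4\kappa n(T+2)$. Each $F_m$ acts as follows.

- It sends *in* to the initial automaton state in layer $0$, with $j=0$ and gain $\sqrt G$.
- In layers $t<T$, it advances the automaton by the letter $m$ with gain one, and keeps $j$.
- In layer $T$, it sends rejecting states with $j=0$ and accepting states with $j=1$ to *out*, with gain $\sqrt G$.
- It sends all other basis vectors to zero.

Realize these matrices as in A.2, with $M$ input blocks, so that $c_t=\|x_t\|^2$. Let $x_0$ be uniform on the vectors $\pm\sqrt n\,e_i$. Then $\Sigma_0=I$, and we may take $\nu=n$ and $\Lambda=6G$.

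All products of length $T+3$ vanish, so every policy is MSS. For any policy or schedule, the cost equals

$$G^2\,\mathbb P\big(\sigma(1)\cdots\sigma(T)\text{ is rejected}\big)$$

plus a term between $0$ and $n(T+2)G=G^2/(4\kappa)$. For large $M$, it follows that $J^\star\le G^2/(2\kappa)$.

An output of cost at most $\kappa J^\star$ must therefore produce an accepted word with probability at least $1/2$. Any given output can do so for at most two sets $\mathcal A$.

**What a rollout reveals.** Suppose the rollout starts inside a layer. Then $j$ is a fair bit that does not affect the costs before the exit. Whether the state reaches *out* is thus an independent fair bit, whatever the set $\mathcal A$ and the switching rule. A rollout started at *out* also reveals nothing. One started at *in* reveals only whether its word is accepted.

We can therefore couple the interaction with an experiment that does not depend on $\mathcal A$, in which rollouts from *in* always report rejection. The two agree until the learner plays a word accepted by $\mathcal A$. In that experiment, the $N$ rollouts single out at most $N$ sets, and the output is good for at most two more. For a uniformly random $\mathcal A$, the probability of success is at most $(N+2)/\binom M{M/2}$. $\square$
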